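# Sharp Communication Thresholds for the Efficiency of a Distributed Stochastic Approximation Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many gossip rounds the two-step distributed stochastic approximation algorithm needs in order to be efficient. Efficiency means that every node satisfies the Central Limit Theorem of the centralized Polyak-averaged algorithm, uniformly over a class of problems. In this class, the local mean fields have Hölder smoothness $s>1$ and their average has a quadratic Lyapunov function. The number $N\ge2$ of nodes is fixed, the steps and weights are independent of the data, and the output is a convex combination of past iterates. With non-negative weights and $s\ge2$, a budget of $K(n)$ rounds in $n$ iterations suffices if and only if $K(n)/n^{1/4}\to\infty$. The threshold is the same for real weights which preserve the network average. When both constraints are dropped and $N\ge3$, the exact threshold is $n^{1/(2s)}$. For smooth problems, any positive power of $n$ is then enough, with no control variate and no auxiliary iterate.

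## I. Introduction

A stochastic approximation algorithm seeks a zero of a mean field from noisy evaluations. After averaging over time, its error is asymptotically Gaussian, with the best covariance that a matrix gain could produce [2]. When the observations are spread over a network, one would like every node to reach this covariance while communicating as little as possible.

We consider the algorithm analyzed by Bianchi, Fort and Hachem [1]. Each of $N$ nodes holds a vector $\theta_{n,i}\in\mathbb R^d$, which is updated in two steps.

`[Local step]` From its observation $Y_{n,i}$, node $i$ computes
$$\tilde\theta_{n,i}=\theta_{n-1,i}+\gamma_nY_{n,i}.\tag{1}$$

`[Gossip step]` For a matrix $W_n=[w_n(i,j)]$ whose rows sum to one, it sets
$$\theta_{n,i}=\sum_{j=1}^Nw_n(i,j)\,\tilde\theta_{n,j}.\tag{2}$$

A *round* is a time at which $W_n\ne I_N$, and $K_n$ is the number of rounds up to time $n$. It is shown in [1] that convergence survives a vanishing rate of rounds. Efficiency is proved there for doubly stochastic gossip at a constant rate. We find the least growth of $K_n$ which is compatible with efficiency.

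**Contributions.** The setting is that of Section II: local fields of smoothness $s>1$, a design independent of the data, convex averaging over time, and a Central Limit Theorem (CLT) which is uniform over the class.

- For $s\ge2$, any budget growing faster than $n^{1/4}$ is sufficient. The matrices are non-negative and doubly stochastic, and the output is the ordinary Polyak average.
- This growth is necessary for every schedule with non-negative weights. It is also necessary for every schedule of real weights which preserve the average.
- For $N\ge3$ and unrestricted real weights, any budget growing faster than $n^{1/(2s)}$ is sufficient. The steps are positive and common to all nodes, and finitely many matrices are used.
- This last growth is necessary too. For deterministic steps with $\liminf n\gamma_n>0$, it remains necessary when (2) is replaced by arbitrary processing of all past observations.

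**Motivations and examples.** Suppose that the network minimizes $\sum_iF_i$ and that $Y_{n,i}$ is a noisy value of $-\nabla F_i$. The individual gradients do not vanish at the solution, so the nodes drift apart between two rounds. Averaging the drifted iterates leaves a bias, known as client drift in federated learning. The usual remedies change the local step or store further vectors. Our results show how much of this bias can be removed by the choice of $W_n$ alone.

**Position w.r.t. existing works.** The guarantees that we know for (1)–(2), when the local fields have no common zero, use at least of the order of $\sqrt n$ rounds. The communication probabilities $n^{-\eta}$ allowed in [1] have $\eta<1/2$. The same order appears in the rates of [5] and the CLT of [6] for local stochastic gradient descent, and in [4] for linear estimation. The bias of periodic averaging is bounded from below in [7]–[9], and that of a fixed gossip matrix is studied in [10]. These works fix the gossip rule, whereas we optimize over all schedules.

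For i.i.d. gossip, giving up column stochasticity generally degrades the covariance [3]. Here, giving it up is necessary to get below $n^{1/4}$ rounds, and it costs nothing in the limit.

Control variates [7], extrapolation between two runs [11] and minibatch methods keep additional vectors. Some of these methods reach the order $1/n$ with polylogarithmically many rounds. They are not instances of (1)–(2), and our thresholds are not limits for all distributed algorithms.

Several ideas come from the theory of splitting methods:

- The second order schedule is a symmetric splitting in the sense of Strang [12]. Such orderings were used for minibatches in [16], [17], and iterates are permuted among nodes in [18].
- The $n^{1/4}$ bound is a statistical relative of the Sheng–Suzuki barrier for non-negative coefficients [13], [14]. That barrier concerns the local order of a fixed formula. It does not cover aperiodic schedules, noisy steps, or accuracy at the equilibrium alone.
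- The high order construction uses the Lie saturation technique of control theory [20] and a recursion in the spirit of [14], [15]. The negative time steps of these recursions are not available here.

Section II gives the model. The thresholds and the lower bounds are stated in Section III. Section IV describes the schedules which attain them, and Section V gives applications. The proofs are in the appendix.

## II. The Model and the Basic Assumptions

Let $\mathbf 1\in\mathbb R^N$ be the vector of ones and $J:=\mathbf 1\mathbf 1^T/N$. Bold letters denote stacked vectors, and $\langle\boldsymbol x\rangle:=N^{-1}\sum_ix_i$. An $N\times N$ matrix $W$ acts on stacked vectors as $W\otimes I_d$, so that
$$\boldsymbol\theta_n=W_n(\boldsymbol\theta_{n-1}+\gamma_n\boldsymbol Y_n).$$
We write $|\cdot|$ for the Euclidean norm and $\|Z\|_p:=(\mathbb E|Z|^p)^{1/p}$. Throughout, $N\ge2$.

### A. Observation and Network Models

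The observations are $Y_{n,i}=H_i(\theta_{n-1,i},X_n)$, where $(X_n)$ is i.i.d. They may be dependent across nodes. Set
$$h_i(\theta):=\mathbb EH_i(\theta,X_1),\qquad h:=\frac1N\sum_ih_i .$$
A *problem* consists of the functions $H_i$, the law of $X_1$ and a deterministic initial value. For $s>1$, let $\mathcal P_s(d,L)$ be the class of problems which satisfy the following assumption.

**Assumption 1.** There is a point $\theta_\star\in\mathbb R^d$ such that, for all $i,\theta,\theta'$:

a) $\|H_i(\theta,X_1)-H_i(\theta',X_1)\|_2\le L|\theta-\theta'|$, $\ \|H_i(\theta_\star,X_1)\|_3\le L$ and $|\theta_{0,i}-\theta_\star|\le L$.

b) $h(\theta_\star)=0$ and $(\theta-\theta_\star)^Th(\theta)\le-L^{-1}|\theta-\theta_\star|^2$.

c) With $q:=\lceil s\rceil-1$, the derivatives of $h_i$ of orders $1,\dots,q$ are bounded by $L$ on the unit ball centered at $\theta_\star$. The last one is $(s-q)$-Hölder on this ball, with constant $L$.

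The fields $h_i$ need not be gradients, be stable, or vanish at $\theta_\star$. Node $i$ outputs
$$\hat\theta_{n,i}=\sum_{k=0}^n\alpha_{n,k}\theta_{k,i}.$$
This covers the last iterate and the Polyak average $\bar\theta_{n,i}:=n^{-1}\sum_{k=1}^n\theta_{k,i}$. The family $(\gamma_n,W_n,\alpha_{n,k})$ is called the *design*.

**Assumption 2.** The design may be random. It is independent of $(X_n)$ and its law does not depend on the problem. Moreover,
$$0\le\gamma_n\le1,\qquad W_n\mathbf 1=\mathbf 1,\qquad\alpha_{n,k}\ge0,\qquad\sum_k\alpha_{n,k}=1 .$$

The bound on $\gamma_n$ is a normalization, since any other bound can be absorbed in the $H_i$. A design is *non-negative* if all the $w_n(i,j)$ are non-negative. It is *average-preserving* if $\mathbf 1^TW_n=\mathbf 1^T$ for all $n$.

The covariance of the centralized averaged algorithm is
$$\Sigma:=A^{-1}\Upsilon A^{-T},\qquad A:=\nabla h(\theta_\star),\qquad\Upsilon:=\operatorname{Cov}(\zeta_1),\qquad\zeta_n:=\frac1N\sum_iH_i(\theta_\star,X_n).$$

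**Definition 1.** An algorithm is *efficient at smoothness $s$* if, for all $d$, $L$, $i$ and every bounded Lipschitz function $f$,
$$\sup_{\mathcal P_s(d,L)}\Big|\mathbb Ef\big(\sqrt n(\hat\theta_{n,i}-\theta_\star)\big)-\int f\,d\mathcal N(0,\Sigma)\Big|\longrightarrow0 .$$

### B. Illustration: Some Examples of Gossip Cycles

A *cycle* is a finite sequence $\mathcal C=(t_1,M_1;\dots;t_G,M_G)$ such that $t_j>0$, $M_j\mathbf 1=\mathbf 1$, and the rows of $M_G$ are identical. In stage $j$, the nodes work alone for a time proportional to $t_j$ and then apply $M_j$.

Let $\phi_t$ be the flow of the decoupled system $\dot x_i=h_i(x_i)$. The noiseless effect of the cycle at scale $\epsilon$ is the map $\Phi_\epsilon$ defined by
$$\mathbf 1\otimes\Phi_\epsilon(\theta)=M_G\circ\phi_{\epsilon t_G}\circ\dots\circ M_1\circ\phi_{\epsilon t_1}(\mathbf 1\otimes\theta).$$
The cycle has *order $p$* if $\Phi_\epsilon(0)=O(\epsilon^{p+1})$ as $\epsilon\to0$, in every dimension and for all polynomial fields with $\sum_ih_i(0)=0$.

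Write $M_G\cdots M_j=\mathbf 1\pi_j^T$. The vector $\pi_j$ gives the weights with which the observations of stage $j$ enter the result, and $\pi_j^T\mathbf 1=1$. We call $G$ the *length* of the cycle. Its *duration*, *gain* and *imbalance* are respectively
$$T:=\sum_jt_j,\qquad\max_{a\le b}\|M_b\cdots M_a\|,\qquad\nu:=\frac1T\sum_jt_j\,|\pi_j-\mathbf 1/N|^2 .$$
The order controls the bias, and the imbalance controls the excess variance. Since
$$\Phi_\epsilon(0)=\epsilon\sum_{j,i}t_j\pi_{j,i}h_i(0)+O(\epsilon^2),$$
every cycle of order one satisfies
$$\sum_jt_j\pi_j=T\,\mathbf 1/N.\tag{3}$$

The three cycles below have duration one and zero imbalance.

*1) Periodic averaging.* The cycle $(1,J)$ gives
$$\Phi_\epsilon(0)=\frac{\epsilon^2}{2N}\sum_i\nabla h_i(0)h_i(0)+O(\epsilon^3).$$
It has order one only.

*2) Back-and-forth gossip.* Let $S$ be a cyclic permutation matrix. Take $2N$ stages of duration $1/(2N)$, with matrices
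$$\underbrace{S,\dots,S}_{N-1},\ I_N,\ \underbrace{S^{-1},\dots,S^{-1}}_{N-1},\ J .$$
Each iterate visits all the nodes, and then visits them in reverse order. Let $\omega(t)$ be the node which holds a given iterate at time $t\in[0,1]$. The value of this iterate is $\epsilon a(t)+O(\epsilon^2)$, where $a(t):=\int_0^th_{\omega(u)}(0)\,du$. We have $a(1)=0$ and, except at the switching times,
$$\omega(1-t)=\omega(t),\qquad a(1-t)=-a(t).\tag{4}$$
The term in $\epsilon^2$ of its final value is $\int_0^1\nabla h_{\omega(t)}(0)a(t)\,dt$, which vanishes by (4). The cycle therefore has order two. Its matrices are non-negative and doubly stochastic.

*3) Reflection.* The cycle $(\frac12,2J-I_N;\frac12,J)$ uses the reflection of Peaceman–Rachford splitting, as in [19]. To first order, node $i$ is at $\epsilon th_i(0)$ for $t<1/2$ and at $\epsilon(t-1)h_i(0)$ afterwards. This displacement has zero integral, so the order is again two.

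## III. Communication Thresholds

### A. Main result

**Theorem 1.** *Let $s>1$ and let $(K(n))$ be a positive sequence. Consider the designs which satisfy Assumption 2 and $\mathbb EK_n\le K(n)$ for all large $n$.*

*a) There is a non-negative design which is efficient at smoothness $s$ if and only if*
$$K(n)\big/n^{1/(2\min(s,2))}\longrightarrow\infty .$$
*The same equivalence holds for average-preserving designs. Under this condition, one can use non-negative doubly stochastic matrices and the Polyak average.*

*b) Let $N\ge3$. There is a design with real weights which is efficient at smoothness $s$ if and only if*
$$K(n)\big/n^{1/(2s)}\longrightarrow\infty .$$

*In both cases, the design can be taken deterministic, with positive steps and finitely many distinct matrices. Given any connected graph on the nodes, each round can be carried out by a bounded number of pairwise exchanges along its edges.*

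For $N=2$ and $s>2$, our results place the threshold for real weights between $n^{1/(2s)}$ and $n^{1/4}$. We do not determine it.

The two obstructions behind Theorem 1 appear on scalar problems. Denote by $Q(x_0,\psi)$ the problem with $d=1$, $\theta_{0,i}=x_0$ and
$$Y_{n,i}=-\theta_{n-1,i}+\psi(\theta_{n-1,i})+\sigma_i+X_{n,i},\tag{5}$$
where $\sigma=(1,-1,0,\dots,0)$ and $X_n\sim\mathcal N(0,I_N)$. We only use smooth functions with $|\psi'|\le1/2$. Each node then minimizes a strongly convex function.

### B. The obstruction due to finite smoothness

A *general protocol* performs the local step (1) at every time. On the basis of all the observations so far and of an independent random seed, it may declare a round and reset the iterates to arbitrary values. Its outputs are arbitrary functions of the same information.

**Theorem 2.** *If a design satisfying Assumption 2 is efficient at smoothness $s$, then $\mathbb EK_n/n^{1/(2s)}\to\infty$.*

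*The same conclusion holds under $Q(0,0)$ for every general protocol which is efficient at smoothness $s$ and has deterministic steps in $[0,1]$ with $\liminf_nn\gamma_n>0$.*

The reason is that an efficient method must take almost all its observations within $o(n^{-1/(2s)})$ of $\theta_\star$. A node left alone soon drifts out of this window.

### C. The obstruction due to the weights

Set $\psi_\star(x):=x^2/(4+4x^2)$.

**Theorem 3.** *Suppose that Assumption 2 holds and that the design is non-negative or average-preserving. Suppose that $\sqrt n\,\hat\theta_{n,i}$ converges in distribution to $\mathcal N(0,1/N)$ for every $i$, on each of the three problems $Q(0,0)$, $Q(1,0)$ and $Q(0,\psi_\star)$. Then $\mathbb EK_n/n^{1/4}\to\infty$.*

*In the average-preserving case, the matrices may also depend on the observations. The expectation is then taken under $Q(0,\psi_\star)$.*

Theorem 3 needs no uniformity over a class, and it covers event-triggered gossip which preserves the average. Either hypothesis forces all observations to enter the network average with non-negative coefficients. Excursions to the left and to the right of $\theta_\star$ then create biases of the same sign.

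## IV. Convergence Rates

### A. Cycles of arbitrary order

**Theorem 4.** *Let $N\ge3$ and let $p\ge1$ be an integer. There exist a finite set $\mathcal W$ of matrices and a constant $\Gamma$ with the following property. For every $\eta>0$, some cycle with matrices in $\mathcal W$ has duration one, order $p$, gain at most $\Gamma$ and imbalance at most $\eta$.*

*Each element of $\mathcal W$ is of the form $M$ or $JM$, where $M$ is invertible and $M\mathbf 1=\mathbf 1$.*

Thus the bias can be cancelled to any order while the observations keep almost equal weights. The cycles depend neither on the fields nor on $d$. The proof gives no useful bound on $\Gamma$ or on the length, and we do not claim that these cycles are practical.

### B. Central Limit Theorems

Fix $s>1$ and a sequence $(\ell_n)$ such that
$$\ell_1=1,\qquad0\le\ell_{n+1}-\ell_n\le\frac1{n+1},\qquad\ell_n\to\infty.\tag{6}$$
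Then $\ell_n\le1+\log n$, and $\ell_n/n$ is non-increasing. Let $G_\star\ge1$, and choose $n_0$ such that $n^{1-1/(2s)}\ge G_\star\ell_n^3$ for $n\ge n_0$. Up to time $n_0$, use the steps $\ell_n/n$ and the single round $W_{n_0}=J$.

Divide the later times into blocks $(n_{k-1},n_k]$, where
$$n_k-n_{k-1}=B_k:=\big\lceil n_{k-1}^{1-1/(2s)}\ell_{n_{k-1}}^{-2}\big\rceil,\qquad\bar\gamma_k:=\frac{\ell_{n_{k-1}}}{n_{k-1}},\qquad\epsilon_k:=B_k\bar\gamma_k.\tag{7}$$
In block $k$, the step is $\bar\gamma_k$, and the network runs a cycle $\mathcal C_k$ of duration one and length $G_k\le G_\star\ell_{n_{k-1}}$. Stage $j$ receives $b_j\ge1$ iterations, with
$$\sum_jb_j=B_k,\qquad\sum_j|b_j-t_jB_k|\le3G_k.\tag{8}$$
Such integers are obtained by rounding $1+t_j(B_k-G_k)$. The matrix $M_j$ is applied at the last iteration of stage $j$, and $W_n=I_N$ at all other times.

At time $n_k$, all the nodes hold the same vector $\vartheta_k$. For $n_{m-1}<n\le n_m$, the output is
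$$\hat\theta_{n,i}:=\frac1{n_m-n_0}\sum_{k=1}^mB_k\vartheta_{k-1}.\tag{9}$$
Like the Polyak average, it needs one accumulator, which is never fed back into the algorithm.

**Theorem 5.** *Suppose that the cycles $\mathcal C_k$ have order $\lceil s\rceil$, bounded gains, and imbalances tending to zero. Then $K_n=O(\ell_n^3n^{1/(2s)})$ and, for all $d,L,i$,*
$$\sup_{\mathcal P_s(d,L)}\sqrt n\;\mathbb E\Big|\hat\theta_{n,i}-\theta_\star+A^{-1}\frac1n\sum_{k=1}^n\zeta_k\Big|\longrightarrow0.\tag{10}$$
*In particular, the design is efficient at smoothness $s$. If $s\le2$ and every $\mathcal C_k$ is the back-and-forth cycle, the same conclusions hold for the Polyak average.*

For fields with several zeros, we obtain a conditional CLT of the kind given in [1].

**Corollary 1.** *Use a design and an output of Theorem 5. Let $\theta_\star$ be a zero of $h$ such that $\nabla h(\theta_\star)$ is Hurwitz. Suppose that the bounds on $H_i$ and $h_i$ in Assumptions 1a) and 1c) hold in some neighborhood of $\theta_\star$. If the event $\{\lim_n\boldsymbol\theta_n=\mathbf 1\otimes\theta_\star\}$ has positive probability, then, conditionally on it, $\sqrt n(\hat\theta_{n,i}-\theta_\star)$ converges in distribution to $\mathcal N(0,\Sigma)$.*

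## V. An Application Framework

### A. Distributed estimation

As in [1], let node $i$ fit a density $f_i(\theta,\cdot)$ to its data through $H_i=\nabla_\theta\log f_i$. The matrix $\Sigma$ is then the sandwich covariance of the centralized maximum likelihood estimator for the product model. It is the inverse Fisher information when this model is correct.

Under the conditions of Corollary 1 with $s=2$, back-and-forth gossip gives this covariance to every node with $O(\ell_n^3n^{1/4})$ pairwise exchanges, where $\ell_n$ may diverge arbitrarily slowly. Our lower bounds rely on $h_i(\theta_\star)\ne0$. They say nothing about the subclass of correct models, in which all local fields vanish at $\theta_\star$.

### B. Application to classification

Let node $i$ observe bounded features $a$ and labels $y\in\{-1,1\}$, drawn from a law of its own. Consider
$$F_i(\theta)=\mathbb E\log\big(1+e^{-y\,a^T\theta}\big)+\tfrac\lambda2|\theta|^2,\qquad\lambda>0 .$$
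The associated stochastic gradient problem satisfies Assumption 1 for every $s$. Hence, for $N\ge3$ and every $\kappa>0$, there is a schedule with $O(n^\kappa)$ pairwise exchanges under which unmodified local gradient steps attain the centralized covariance. The schedule depends neither on $\lambda$ nor on the laws of the data.

## Appendix

### A. Notations

We write $\boldsymbol h(\boldsymbol x):=(h_i(x_i))_i$, and $D^r$ for the $r$th derivative. The symbol $o_P$ refers to convergence in probability.

In Appendices D and F we take $\theta_\star=0$. In Appendix D, the constants $C$ and the terms $o(\cdot)$ depend only on $N,d,s,L$ and on the design. They are therefore uniform over $\mathcal P_s(d,L)$.

### B. Proof of Theorems 2 and 3

Given a sequence $r_n>0$, let $\varrho_n$ be the fraction of the $Nn$ pairs $(k,i)$, $0\le k<n$, such that $|\theta_{k,i}|\le r_n$.

**Lemma 1.** *Run a general protocol on $Q(0,\psi)$ with $\psi\ge0$. Suppose that its steps lie in $[0,1]$ and are independent of $(X_n)$. Suppose that, for some $\gamma_\star>0$, all but $o_P(n)$ of the indices $k\le n$ satisfy $\gamma_k\ge\gamma_\star/n$. If $r_n\to0$, $nr_n\to\infty$ and $\mathbb E\varrho_n\to1$, then*
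$$\liminf_nr_n\,\mathbb EK_n\ge\gamma_\star/16 .$$

*Proof.* Write $r=r_n$. Set $m:=\lceil8rn/\gamma_\star\rceil$ and $w_k:=1-\prod_{j=k+1}^{k+m}(1-\gamma_j)$. If there is no round in $(k,k+m]$, then (5) and $\psi\ge0$ give
$$\theta_{k+m,1}\ge(1-w_k)\theta_{k,1}+w_k+Z_k,\qquad Z_k:=\sum_{j=k+1}^{k+m}\gamma_jX_{j,1}\prod_{l=j+1}^{k+m}(1-\gamma_l).$$
Given the steps, $Z_k$ is centered Gaussian, so $\mathbb P(Z_k\ge0)\ge1/2$. It follows that
$$\tfrac12\le\mathbb P(w_k<3r)+\mathbb P\big(\text{a round in }(k,k+m]\big)+\mathbb P(|\theta_{k,1}|>r)+\mathbb P(|\theta_{k+m,1}|>r).$$

Sum over $0\le k<n-m$. The last two terms contribute $o(n)$, and the second contributes at most $m\,\mathbb EK_n$.

If at least half of the steps in $(k,k+m]$ are at least $\gamma_\star/n$, then $w_k\ge1-e^{-4r}\ge3r$ for large $n$. The number of $k$ for which this fails is at most twice the number of smaller steps. Hence the first term also contributes $o(n)$.

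We obtain $(n-m)/2\le m\,\mathbb EK_n+o(n)$. Since $m\sim8rn/\gamma_\star=o(n)$, the lemma follows. ∎

Under Assumption 2, unrolling the recursion for $Q(x_0,\psi)$ gives
$$\langle\hat{\boldsymbol\theta}_n\rangle=c_0x_0+\sum_{k=1}^n\sum_{i=1}^Nc_{k,i}\big(\sigma_i+X_{k,i}+\psi(\theta_{k-1,i})\big),\tag{11}$$
where the coefficients, which depend on $n$, are
$$c_{k,i}:=\gamma_k\sum_{m=k}^n\alpha_{n,m}\Big(\prod_{l=k+1}^m(1-\gamma_l)\Big)\Big(\tfrac1N\mathbf 1^TW_m\cdots W_k\Big)_i,\qquad c_0=1-\sum_{k,i}c_{k,i}.$$
They satisfy $\sum_ic_{k,i}\le\gamma_k$. They are independent of $(X_n)$ and are the same for all problems.

These properties remain true for average-preserving matrices which depend on the observations, because the last factor then equals $1/N$. Under either hypothesis of Theorem 3, we also have $c_{k,i}\ge0$.

Suppose that the CLT holds at every node, with $\theta_\star=0$ and $\Sigma=1/N$. Taking joint limits along subsequences shows that
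$$\sqrt n\langle\hat{\boldsymbol\theta}_n\rangle\text{ is tight, and its limit laws are centered with variance at most }1/N.\tag{12}$$

**Lemma 2.** *If the CLT holds at every node on $Q(0,0)$ and $Q(1,0)$, then*
$$\eta_n:=\sum_{k,i}\Big|c_{k,i}-\frac1{Nn}\Big|=o_P(1).$$
*Moreover, all but $o_P(n)$ of the indices $k\le n$ satisfy $\gamma_k\ge1/(2n)$.*

*Proof.* Run both problems with the same randomness. The two values of (11) differ by $c_0$, so $c_0=o_P(1)$.

Under $Q(0,0)$ and given the coefficients, $\sqrt n\langle\hat{\boldsymbol\theta}_n\rangle$ is Gaussian with variance $V_n:=n\sum c_{k,i}^2$. By (12), these variances and the conditional means are tight, and every limit $V$ of $V_n$ satisfies $\mathbb EV\le1/N$. On the other hand,
$$0\le n\sum_{k,i}\Big(c_{k,i}-\frac1{Nn}\Big)^2=V_n-\frac1N+\frac{2c_0}N .$$
Hence $V=1/N$ almost surely, and the displayed quantity is $o_P(1)$. The Cauchy–Schwarz inequality gives $\eta_n=o_P(1)$.

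Finally, since $\sum_ic_{k,i}\le\gamma_k$, each index with $\gamma_k<1/(2n)$ contributes at least $1/(2n)$ to $\eta_n$. ∎

*Proof of Theorem 2.* Fix $\delta>0$ and set $r_n:=\delta n^{-1/(2s)}$. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to one on $[-\frac12,\frac12]$ and zero outside $[-1,1]$. Put $\psi_n(x):=r_n^s\chi(x/r_n)$.

For large $n$, the problems $Q(0,\psi_n)$ belong to a single class $\mathcal P_s(1,L)$. They have $\theta_\star=r_n^s=\delta^s/\sqrt n$ and $\Sigma=1/N$. By efficiency, $\sqrt n\,\hat\theta_{n,1}$ tends in distribution to $\mathcal N(0,1/N)$ under $Q(0,0)$, and to $\mathcal N(\delta^s,1/N)$ under $Q(0,\psi_n)$. The Kullback–Leibler divergence between these limits is $N\delta^{2s}/2$.

Consider now the laws of the seed and the first $n$ observations under the two problems. By the chain rule, their divergence is
$$\frac12\,\mathbb E\sum_{k,i}\psi_n(\theta_{k-1,i})^2\le\frac{N\delta^{2s}}2\,\mathbb E\varrho_n,$$
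where the expectations are under $Q(0,0)$. The data processing inequality and the lower semicontinuity of the divergence imply $\mathbb E\varrho_n\to1$.

The condition on the steps in Lemma 1 holds, either by hypothesis or by Lemma 2, with $\gamma_\star$ independent of $\delta$. Therefore
$$\liminf_n\mathbb EK_n/n^{1/(2s)}\ge\gamma_\star/(16\delta).$$
Let $\delta\to0$. ∎

*Proof of Theorem 3.* Run $Q(0,\psi_\star)$ and $Q(0,0)$ with the same randomness. By (11), the two values of $\sqrt n\langle\hat{\boldsymbol\theta}_n\rangle$ differ by
$$D_n:=\sqrt n\sum_{k,i}c_{k,i}\psi_\star(\theta_{k-1,i})\ge0,$$
where the iterates are those of $Q(0,\psi_\star)$. By (12), $D_n$ is tight and all its limit laws are centered. Hence $D_n=o_P(1)$.

Take $r_n:=\delta n^{-1/4}$. For large $n$, we have $\sqrt n\,\psi_\star(x)\ge\delta^2/8$ whenever $|x|>r_n$. Since the coefficients are non-negative,
$$D_n\ge\frac{\delta^2}8(1-\varrho_n-\eta_n).$$
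Lemma 2 gives $\mathbb E\varrho_n\to1$. Lemma 1 then gives $\liminf_n\mathbb EK_n/n^{1/4}\ge1/(32\delta)$ for every $\delta>0$. ∎

### C. Proof of Theorem 4

We first express the order conditions in a finite-dimensional space. Let $\mathcal H$ be the set of tuples $(h_1,\dots,h_N)$ of polynomial fields, in any dimension, such that $\sum_ih_i(0)=0$. Define spaces $\mathcal E_k$ of vector-valued functions on $\mathcal H$ as follows. The space $\mathcal E_1$ is spanned by the functions $h_i(0)$. For $k\ge2$, $\mathcal E_k$ is spanned by the functions
$$D^rh_i(0)[E_1,\dots,E_r],\qquad r\ge1,\quad E_a\in\mathcal E_{k_a},\quad k_1+\dots+k_r=k-1.\tag{13}$$
These are the elementary differentials of numerical analysis. Each $\mathcal E_k$ has finite dimension.

Set $V:=\mathcal E_1\oplus\dots\oplus\mathcal E_p$, and write $v^\epsilon:=\sum_k\epsilon^kv_k$ for $v\in V$. Taylor's formula defines polynomial maps $P_i:V\to V$ through
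$$\epsilon h_i(v^\epsilon)=P_i(v)^\epsilon+O(\epsilon^{p+1}).$$
The $k$th component of $P_i(v)$ depends only on $v_1,\dots,v_{k-1}$, so the flow of $P_i$ exists for all times. The average $\bar P:=N^{-1}\sum_iP_i$ satisfies $\bar P(0)=0$. The vectors $P_i(0)$ span $\mathcal E_1$, and for $k\le p$ the element (13) equals $D^rP_i(0)[E_1,\dots,E_r]$.

Run a cycle $\mathcal C$ at scale one, with the fields $P_i$ on $V$. This defines a map $\Psi_{\mathcal C}:V\to V$, and Gronwall's lemma gives
$$\Phi_\epsilon(v^\epsilon)=\Psi_{\mathcal C}(v)^\epsilon+O(\epsilon^{p+1}).$$
For $k\le p$, the cycle thus has order $k$ if and only if the first $k$ components of $\Psi_{\mathcal C}(0)$ vanish. Concatenating cycles composes their maps.

Let $\lambda\mathcal C$ be the cycle whose durations are multiplied by $\lambda$. It is omitted from a concatenation when $\lambda=0$. We use two properties.

**(P1)** We have $\Psi_{\lambda\mathcal C}(0)_k=\lambda^k\Psi_{\mathcal C}(0)_k$. As $\lambda\to0$, $\Psi_{\lambda\mathcal C}$ tends to the identity, locally uniformly.

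**(P2)** If $v_1=\dots=v_{k-1}=0$, then $\Psi_{\mathcal C}(v)_j=v_j+\Psi_{\mathcal C}(0)_j$ for all $j\le k$.

The first holds because rescaling replaces $\epsilon$ by $\lambda\epsilon$ and the matrices fix consensus states. The second holds because $\Psi_{\mathcal C}(v)_j-v_j$ depends only on $v_1,\dots,v_{j-1}$.

**Lemma 3.** *If $N\ge3$, the points $\Psi_{\mathcal C}(0)$ are dense in $V$.*

*Proof.* In this proof, $\phi_\tau$ is the flow of $\dot x_i=P_i(x_i)$ on $V^N$. Consider the semigroup generated by the maps $\phi_\tau$, $\tau>0$, and by the invertible matrices $M$ with $M\mathbf 1=\mathbf 1$. Its closure $\mathcal S$ for locally uniform convergence is again a semigroup.

Let $\mathcal U$ be the set of polynomial maps $u:V\to V$ with the following property. For all $t\in\mathbb R$ and $i\ne j$, the shear
$$x_i\longmapsto x_i+t\,u(x_j),$$
which leaves the other coordinates unchanged, belongs to $\mathcal S$. By conjugation with permutations, it suffices to check one pair $(i,j)$. Composing shears shows that $\mathcal U$ is a vector space.

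*Step 1: producing new shears.* Fix $u\in\mathcal U$, $t\in\mathbb R$ and $i\ne j$, and let $R$ be the corresponding shear. Its inverse is the shear with $-t$, so it also lies in $\mathcal S$. Use the coordinates $c=x_j$ and $z=(x_a-x_j)_{a\ne j}$.

The maps $R^{-1}\circ\phi_\tau\circ R$ form the flow of a polynomial field. Let $F(c)\in V^{N-1}$ be the $z$-part of this field at the point $(c,0)$. Its $i$th coordinate is
$$F_i(c)=P_i\big(c+tu(c)\big)-P_j(c)-t\,Du(c)P_j(c).\tag{14}$$

For an invertible matrix $B$ of size $N-1$, set $T_\tau(c,z):=(c,\tau B^{-1}z)$. This map is given by an invertible $N\times N$ matrix which fixes $\mathbf 1$. As $\tau\downarrow0$,
$$T_\tau^{-1}\circ R^{-1}\circ\phi_\tau\circ R\circ T_\tau(c,z)=\big(c,\ z+BF(c)\big)+O(\tau),$$
locally uniformly. The limit therefore belongs to $\mathcal S$.

Composing two such limits adds their matrices, and every matrix is the sum of two invertible ones. So $B$ may be arbitrary. Taking for $B$ the multiples of the projection on coordinate $i$, we obtain $F_i\in\mathcal U$.

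*Step 2: identifying these shears.* Expression (14) is a polynomial in $t$ with values in the vector space $\mathcal U$. Its coefficients belong to $\mathcal U$. After polarization, we find that $\mathcal U$ contains
$$P_i-P_j,\qquad DP_i\,u-Du\,P_j\quad(i\ne j),\qquad D^rP_i[u_1,\dots,u_r]\quad(r\ge2)$$
for all $u,u_1,\dots,u_r\in\mathcal U$.

Given $j\ne j'$, choose $i\notin\{j,j'\}$. This is the only use of $N\ge3$. Subtracting two maps of the second kind gives $Du\,(P_j-P_{j'})\in\mathcal U$. Averaging over $j'$ and adding a map of the second kind, we get
$$DP_i\,u-Du\,\bar P\in\mathcal U\qquad\text{for every }i.$$

Since $\bar P(0)=0$, the space $\{u(0):u\in\mathcal U\}$ contains the vectors $P_i(0)$ and is stable under all the maps $D^rP_i(0)$, $r\ge1$. By (13), it equals $V$.

*Step 3: conclusion.* Given $v\in V$, choose $u\in\mathcal U$ with $u(0)=Nv$. The shear with $t=1$, followed by $J$, sends $0$ to $\mathbf 1\otimes v$.

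Approximate this shear by a finite product of generators, and insert a very short flow before it. After merging consecutive matrices and consecutive flows, the product followed by $J$ is a cycle. Its value at zero is arbitrarily close to $v$, and its matrices have the form stated in Theorem 4. ∎

**Lemma 4.** *For each $k\le p$, there is a finite family $\mathcal F_k$ of cycles of order $k-1$ such that every element of $\mathcal E_k$ is a non-negative combination of the vectors $\Psi_{\mathcal C}(0)_k$, $\mathcal C\in\mathcal F_k$.*

*Proof.* We argue by induction on $k$. Fix $E\in\mathcal E_k\subset V$. By Lemma 3, there is a sequence of cycles whose values $v$ at zero tend to $E$. For $j=1,\dots,k-1$ in turn, we cancel the $j$th component exactly.

Suppose that the components below $j$ already vanish and that $v\to E$. Then $v_j\to0$. By the induction hypothesis, we can write
$$-v_j=\sum_{\mathcal C\in\mathcal F_j}a_{\mathcal C}\Psi_{\mathcal C}(0)_j,\qquad0\le a_{\mathcal C}=O(|v_j|).$$
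Append the cycles $a_{\mathcal C}^{1/j}\mathcal C$. By (P1) and (P2), the first $j$ components of the new value vanish. By (P1), this value still tends to $E$.

We obtain cycles of order $k-1$ whose $k$th component is arbitrarily close to $E$. Apply this to the vectors of a basis of $\mathcal E_k$ and to their opposites. Sufficiently close approximations of these vectors generate $\mathcal E_k$ as a cone. ∎

*End of the proof.* Start from the cycle $(1,J)$, which has order one and zero imbalance. Let $2\le k\le p$, and suppose that $\mathcal A$ has duration one and order $k-1$. Write
$$-\Psi_{\mathcal A}(0)_k=\sum_{\mathcal C\in\mathcal F_k}a_{\mathcal C}\Psi_{\mathcal C}(0)_k,\qquad a_{\mathcal C}\ge0 .$$
Concatenate $m$ copies of $\mathcal A$ and the cycles $(ma_{\mathcal C})^{1/k}\mathcal C$. By (P1) and (P2), the result has order $k$.

A matrix $\mathbf 1\pi^T$ is unchanged by left multiplication by a matrix which fixes $\mathbf 1$. Hence concatenation does not alter the vectors $\pi_j$ of its pieces. The copies of $\mathcal A$ have total duration $m$, and the other pieces have total duration $O(m^{1/k})$. The new imbalance is therefore at most
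$$\nu(\mathcal A)+O(m^{1/k-1}).$$
Choose $m$ so that the last term is below $\eta/p$, and rescale to duration one. At $k=p$, we have a cycle of order $p$ with imbalance at most $\eta$.

This cycle is a concatenation of rescaled members of the finite family $\{(1,J)\}\cup\mathcal F_2\cup\dots\cup\mathcal F_p$, which does not depend on $\eta$. By the same remark on left multiplication, every product $M_b\cdots M_a$ equals a product taken within a single member. This gives the set $\mathcal W$ and the bound $\Gamma$. ∎

### D. Proof of Theorem 5

Let $\Gamma$ bound the gains. When we work within one block, we drop its index, write $\gamma$ for its step, and number its iterations $b=1,\dots,B$. Define the noiseless trajectory started at the solution by
$$\boldsymbol y_0=0,\qquad\boldsymbol y_b=W_b\big(\boldsymbol y_{b-1}+\gamma\boldsymbol h(\boldsymbol y_{b-1})\big).$$

**Lemma 5.** *There are $C$ and $\epsilon_0>0$, depending only on $N,d,s,L,\Gamma$, such that for $\epsilon\le\epsilon_0$,*
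$$\max_b|\boldsymbol y_b|\le C\epsilon,\qquad|\boldsymbol y_B|\le C(\epsilon^{s+1}+G\gamma).$$

*Proof.* Consider any succession of flows, Euler steps and consecutive matrices of the cycle, with total time at most $2\epsilon$. Its trajectory satisfies
$$\boldsymbol x(t)=M(t,0)\boldsymbol x(0)+\int_0^tM(t,u)\,\boldsymbol h(\boldsymbol x(u'))\,du,\qquad\|M(t,u)\|\le\Gamma.\tag{15}$$
Here $M(t,u)$ is the product of the matrices applied between $u$ and $t$. The time $u'$ equals $u$ during a flow, and is the start of the step during an Euler step.

If $4\epsilon\Gamma L\le1$, taking suprema in (15) shows that $\boldsymbol x(t)$ is $2\Gamma$-Lipschitz in $\boldsymbol x(0)$. It also shows that $|\boldsymbol x(t)|\le C\epsilon$ when $\boldsymbol x(0)=0$, which is the first bound.

Replace the Euler steps by exact flows, one at a time. Each replacement moves the endpoint by $O(\gamma^2)$. Next, replace the durations $\gamma b_j$ by $\epsilon t_j$, one at a time. By (8), this moves the endpoint by $O(G\gamma)$ in total. Since $B\gamma^2=\epsilon\gamma$,
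$$|\boldsymbol y_B-\mathbf 1\otimes\Phi_\epsilon(0)|\le CG\gamma .$$

Let $\boldsymbol g$ be the Taylor polynomial of $\boldsymbol h$ of degree $q$ at zero. After rescaling time to $[0,1]$, the cycle driven by $\boldsymbol g$ solves
$$\boldsymbol x(t)=\epsilon\int_0^tM(t,u)\,\boldsymbol g(\boldsymbol x(u))\,du .$$
For complex $\epsilon$ in a disc whose radius depends only on the listed constants, the right side is a contraction of the unit ball of bounded $\mathbb C^{dN}$-valued paths. The endpoint is thus holomorphic in $\epsilon$ and bounded by one. By the order of the cycle, it has a zero of order at least $\lceil s\rceil+1$ at the origin. Schwarz's lemma bounds it by $C|\epsilon|^{s+1}$.

For real $\epsilon$, this trajectory stays within $C\epsilon$ of zero, where $|\boldsymbol h-\boldsymbol g|\le C\epsilon^s$. By (15), replacing $\boldsymbol g$ by $\boldsymbol h$ changes the endpoint by at most $C\epsilon^{s+1}$. ∎

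*Step 1: orders of magnitude.* Write $n=n_{k-1}$ and $\ell=\ell_n$. By (7),
$$\epsilon_k\le2n^{-1/(2s)}/\ell,\qquad G_k/B_k\le C\ell^3n^{-1+1/(2s)} .$$
Since $s>1$ and $\ell\le1+\log n$,
$$\sqrt{\bar\gamma_k\epsilon_k}+\epsilon_k^s+G_k/B_k=o(n^{-1/2}),\qquad1\le\frac{\bar\gamma_k}{\bar\gamma_{k+1}}\le\frac{n_k}{n_{k-1}}=1+\frac{\epsilon_k}\ell.\tag{16}$$

Moreover, $n_k^{1/(2s)}-n_{k-1}^{1/(2s)}\ge C^{-1}\ell^{-2}$. So, for any time $n$, there are $O(\ell_n^2n^{1/(2s)})$ blocks which start before $n$. Each contains at most $G_\star\ell_n$ rounds. This proves the bound on $K_n$.

*Step 2: the recursion over one block.* Let $k$ be large. Write $\vartheta=\vartheta_{k-1}$, $u=\|\vartheta\|_2$ and $\boldsymbol x_b=\boldsymbol\theta_{n_{k-1}+b}$. The variables $\boldsymbol\xi_b:=\boldsymbol Y_{n_{k-1}+b}-\boldsymbol h(\boldsymbol x_{b-1})$ are martingale increments, with $\|\boldsymbol\xi_b\|_2\le C(1+\|\boldsymbol x_{b-1}\|_2)$. We have
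$$\boldsymbol x_b-\boldsymbol y_b-\mathbf 1\otimes\vartheta=\gamma\sum_{a=1}^bW_b\cdots W_a\big(\boldsymbol h(\boldsymbol x_{a-1})-\boldsymbol h(\boldsymbol y_{a-1})+\boldsymbol\xi_a\big).\tag{17}$$

Let $\Delta$ be the largest $L^2$ norm of the left side over the block. The matrices are deterministic, so the noise terms are orthogonal, and
$$\Delta\le C\epsilon(u+\Delta)+C\sqrt{\gamma\epsilon}\,(1+u+\Delta).$$
As $\gamma\le\epsilon$ and $\epsilon$ is small,
$$\Delta\le C(\epsilon u+\sqrt{\gamma\epsilon}).\tag{18}$$

Set $\beta:=\min(s-1,1)$. For $|y|\le C\epsilon$,
$$|h_i(y+\vartheta)-h_i(y)-h_i(\vartheta)+h_i(0)|\le C\epsilon^\beta|\vartheta|.\tag{19}$$
When $|\vartheta|\le1/2$, this follows from the Hölder continuity of $\nabla h_i$. Otherwise, the left side is at most $2L|y|\le C\epsilon|\vartheta|$.

At $b=B$, we have $W_B\cdots W_a=\mathbf 1\pi_{(a)}^T$, where $\pi_{(a)}$ is the vector of the stage which contains $a$. By (3) and (8),
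$$\frac1B\sum_a\pi_{(a)}=\frac{\mathbf 1}N+O(G/B),\qquad\frac1B\sum_a|\pi_{(a)}-\mathbf 1/N|^2\le\nu(\mathcal C_k)+O(G/B).\tag{20}$$

In the drift terms of (17), replace $\boldsymbol x_{a-1}$ by $\boldsymbol y_{a-1}+\mathbf 1\otimes\vartheta$ using (18). Then apply (19), (20) and Lemma 5. We obtain
$$\vartheta_k=\vartheta_{k-1}+\epsilon_kh(\vartheta_{k-1})+\bar\gamma_kZ_k+\epsilon_k\rho_k,\qquad Z_k:=\sum_{a,i}\pi_{(a),i}\,\xi_{a,i},\tag{21}$$
where
$$\|\rho_k\|_2\le C\big(\epsilon^\beta+G/B\big)u+C\big(\sqrt{\gamma\epsilon}+\epsilon^s+G/B\big).\tag{22}$$

*Step 3: second moments.* Set $u_k:=\|\vartheta_k\|_2$. The variable $Z_k$ is centered given the past of the block, and $\|Z_k\|_2^2\le CB_k(1+u_{k-1}^2)$. By Assumption 1b), the sum of the first three terms in (21) has second moment at most
$$(1-2\epsilon_k/L+C\epsilon_k^2)u_{k-1}^2+C\bar\gamma_k\epsilon_k .$$
To include the last term, use
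$$|a+b|^2\le\Big(1+\frac{\epsilon_k}{2L}\Big)|a|^2+\Big(1+\frac{2L}{\epsilon_k}\Big)|b|^2,$$
together with (16) and (22). For large $k$, we get
$$u_k^2\le(1-\epsilon_k/L)u_{k-1}^2+C\epsilon_k\bar\gamma_k .$$
By the second part of (16), the ratios $v_k:=u_k^2/\bar\gamma_{k+1}$ eventually satisfy
$$v_k\le\big(1-\epsilon_k/(2L)\big)v_{k-1}+C\epsilon_k .$$
Assumption 1a) bounds the finitely many earlier ratios, uniformly over the class. Hence
$$u_k^2\le C\bar\gamma_{k+1}.\tag{23}$$

*Step 4: averaging.* Assumption 1 gives $\|A^{-1}\|\le L$, and $|h(\theta)-A\theta|\le C|\theta|^{1+\beta}$ on all of $\mathbb R^d$. By (16), (22) and (23),
$$\rho_k':=\rho_k+h(\vartheta_{k-1})-A\vartheta_{k-1}\quad\text{satisfies}\quad\|\rho_k'\|_1=o(n_k^{-1/2}).$$
Divide (21) by $\bar\gamma_k$ and sum:
$$A\sum_{k=1}^mB_k\vartheta_{k-1}=\sum_{k=1}^m\frac{\vartheta_k-\vartheta_{k-1}}{\bar\gamma_k}-\sum_{k=1}^mZ_k-\sum_{k=1}^mB_k\rho_k' .$$
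The last sum is $o(\sqrt{n_m})$ in $L^1$. By summation by parts and (23), the $L^2$ norm of the first sum is at most
$$C+C\bar\gamma_m^{-1/2}+C\sum_{k<m}\bar\gamma_{k+1}^{1/2}\big(\bar\gamma_{k+1}^{-1}-\bar\gamma_k^{-1}\big)\le C\bar\gamma_m^{-1/2}=o(\sqrt{n_m}).$$

It remains to treat the $Z_k$. The variables $\sum_i\pi_{(a),i}\xi_{a,i}-\zeta_{n_{k-1}+a}$ are martingale increments. By Assumption 1a), their second moments are at most
$$C\big(|\pi_{(a)}-\mathbf 1/N|^2+\|\boldsymbol x_{a-1}\|_2^2\big).$$
By (20), (18), (23) and Lemma 5, these sum to $o(B_k)$ over block $k$. Therefore
$$\sum_{k=1}^mB_k\vartheta_{k-1}=-A^{-1}\sum_{j=1}^{n_m}\zeta_j+o(\sqrt{n_m})\quad\text{in }L^1.\tag{24}$$

For $n_{m-1}<n\le n_m$, we have $n_m-n=o(n)$. So (24) and (9) give (10).

The variables $A^{-1}\zeta_j$ are i.i.d. and centered, with uniformly bounded third moments. Lyapunov's CLT applies along any sequence of problems for which $\Sigma$ converges, and every sequence in the class has such a subsequence. This proves efficiency.

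*Step 5: the Polyak average.* Suppose that $s\le2$ and that the cycles are back-and-forth. A node holds the same iterate at the times $t$ and $1-t$ of a cycle. By (4), the first order displacement at each node thus has zero integral.

By (8) and Lemma 5, $y_{b,i}$ differs from this displacement at time $b/B$ by $O(\epsilon^2+\gamma)$. The exceptions are a bounded number of indices near the switching times, where the difference is $O(\epsilon)$. Hence
$$\Big|\frac1B\sum_by_{b,i}\Big|\le C(\epsilon^2+\gamma)=o(n_k^{-1/2}).$$
By (18) and (23), we also have $\Delta=o(n_k^{-1/2})$. Summing over the blocks,
$$\sum_{j=1}^{n_m}\theta_{j,i}=\sum_{k=1}^mB_k\vartheta_{k-1}+o(\sqrt{n_m})\quad\text{in }L^1.$$
The terms with $n<j\le n_m$ contribute at most $CB_m(\epsilon_m+\bar\gamma_m^{1/2})$. This is $o(\sqrt n)$ because $s\le2$. The claim follows from (24). ∎

### E. Proof of Theorem 1

*Necessity.* This follows from Theorems 2 and 3. Indeed, for every $s$, the three problems of Theorem 3 belong to $\mathcal P_s(1,L)$ for some $L$, and they have $\theta_\star=0$ and $\Sigma=1/N$.

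*Sufficiency.* Given any sequence $a_n\ge1$ which tends to infinity, the recursion
$$\ell_1=1,\qquad\ell_{n+1}=\min\Big(\ell_n+\frac1{n+1},\ \inf_{m>n}a_m\Big)$$
satisfies (6) and $\ell_n\le a_n$. The factor $\ell_n^3$ in Theorem 5 can therefore be made to diverge as slowly as needed.

For a), apply Theorem 5 with smoothness $\min(s,2)$ and the back-and-forth cycle. This suffices because $\mathcal P_s(d,L)\subset\mathcal P_2(d,L)$ for $s>2$.

For b), Theorem 4 provides cycles $\mathcal C^{(m)}$ of order $\lceil s\rceil$ and imbalance at most $1/m$, with bounded gains. Let $G_\star$ be the length of $\mathcal C^{(1)}$. In block $k$, use the largest $m\le k$ for which $\mathcal C^{(m)}$ has length at most $G_\star\ell_{n_{k-1}}$. This index tends to infinity, so Theorem 5 applies.

*Pairwise exchanges.* The transpositions along the edges of a connected graph generate all permutations. We may thus let any two nodes exchange values.

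The matrix $J$ is a product of non-negative doubly stochastic pairwise matrices. To see this, suppose that nodes $1,\dots,j$ hold their average. Let node $j+1$ meet them in turn. At the $l$th meeting, both partners move toward each other by the fraction $1/(j+2-l)$ of their difference. After $j$ meetings, the first $j+1$ nodes hold their average.

Finally, consider the group of invertible matrices with $M\mathbf 1=\mathbf 1$. It is isomorphic to the affine group of $\mathbb R^{N-1}$, so it has two components, distinguished by the sign of the determinant. With $(e_i)$ the canonical basis, the matrices $e_i(e_j-e_i)^T$, $i\ne j$, form a basis of its Lie algebra. Their one-parameter groups consist of pairwise matrices and generate the identity component. A transposition gives the other component.

Each design uses finitely many matrices, so the number of exchanges per round is bounded. ∎

### F. Proof of Corollary 1

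Linear changes of coordinates in $\mathbb R^d$ commute with the algorithm. Since $A$ is Hurwitz, we may assume that $\theta^TA\theta\le-c|\theta|^2$ for some $c>0$. After a dilation, the local assumptions hold on the unit ball, and $|h(\theta)-A\theta|\le c|\theta|/2$ there.

Let $\Pi$ be the projection on this ball. The functions
$$\tilde H_i(\theta,x):=H_i(\Pi\theta,x)+A(\theta-\Pi\theta)$$
satisfy Assumption 1 and agree with $H_i$ on the ball.

For each $k$, run the algorithm with $\tilde H_i$ and the same data, starting at time $n_k$ from $\mathbf 1\otimes\Pi\vartheta_k$. Appendix D applies to this run, since its initial value is bounded and independent of the later data. On the event that the original iterates stay in the ball from time $n_k$ on, the two runs coincide. The earlier iterates contribute $O(1/n)$ to the output, almost surely.

These events cover $\{\lim_n\boldsymbol\theta_n=0\}$. The remainder in (10), multiplied by $\sqrt n$, therefore tends to zero in probability on that event. By Rényi's mixing theorem [21], the CLT for the i.i.d. sequence $(\zeta_j)$ holds conditionally on any fixed event of positive probability. This concludes the proof. ∎
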